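# Convex dynamic games with compact shared constraints have open-loop equilibria generically, but not always

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dynamic Nash equilibrium problem with shared constraints (NEPSC) under the analogue of Rosen's static hypotheses. The dynamics are affine, the joint control set is compact and convex, and each cost is continuously differentiable and convex in the player's own variables. Shared convex state constraints are allowed under a Slater condition. We show that these hypotheses do not imply existence: a two-player linear-quadratic game with constant coefficients, box constraints and strongly convex player problems has no open-loop equilibrium on any horizon. We then prove that this failure is exceptional. For a residual set of running costs, an exact equilibrium in pure strategies exists on every horizon, without monotonicity or separability. For time-invariant linear-quadratic games on a polytope, it suffices that the control coupling matrix avoids an explicit algebraic hypersurface, and every sufficiently small Tikhonov regularization restores existence. The proofs rest on a solvability condition for differential variational inequalities with nonconvex solution sets. When the static inequality has a unique solution for a dense set of linear perturbations, this condition is also necessary for solvability under all smooth state-dependent perturbations.

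**Keywords** Generalized Nash game · Dynamic game · Nonmonotone variational inequality · Nonconvex differential inclusion · Regularization

**Mathematics Subject Classification** 91A23 · 90C33 · 49N70 · 34A60

## 1 Introduction

In a dynamic Nash equilibrium problem with shared constraints (NEPSC), several players solve optimal control problems that are linked through their costs and through common constraints. Chen and Wang [5] showed that equilibria of convex problems of this kind can be obtained from a differential variational inequality (DVI)

$$
\dot x(t)=F(t,x(t),u(t)),\qquad u(t)\in \mathrm{SOL}(U,\Psi(t,x(t),\cdot)),\qquad \Gamma(x(0),x(T))=0. \tag{1}
$$

Here $x$ collects the adjoint and state variables, $U$ is the joint control set, and

$$
\mathrm{SOL}(U,\Phi)=\{u\in U\mid (u'-u)^T\Phi(u)\ge 0\ \ \forall u'\in U\}.
$$

The DVI framework is due to Pang and Stewart [17]. The variational inequality (VI) in (1) describes a static game played at the instant $t$.

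For static games, existence was settled by Rosen [19]. A compact convex joint strategy set, and continuous costs that are convex in each player's own variable, are enough. The known results for dynamic games ask for much more. The solvability theorem of [5] needs a short horizon, a monotone mapping $\Psi(t,x,\cdot)$, and a lower semicontinuity or single-valuedness condition. In the classical theorems of Varaiya [22] and Scalzo [21], the controls of different players enter the running costs through separate terms. Other approaches assume that the instantaneous game has a unique equilibrium [3], impose semimonotonicity [12], or pass to relaxed and approximate equilibria [20].

The obstacle is the direct interaction of the controls. Sets of control functions are only weakly compact, and a term such as $\int u_1u_2\,dt$ is not weakly continuous. Equilibria of finer and finer time discretizations may therefore converge weakly to a control that is not an equilibrium. In terms of (1), the solution set of a nonmonotone VI is in general neither convex nor lower semicontinuous in $(t,x)$. Neither of the two standard existence theories for differential inclusions then applies directly.

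In this paper we ask whether Rosen's theorem holds for dynamic games. We consider affine dynamics, a compact convex set $U$, and differentiable costs that are convex in each player's own variables. Convex state constraints with a Slater point are allowed (Assumption 1). The answer has three parts.

- **It holds generically, on every horizon.** For any such $U$, a residual set of running costs gives games with an exact pure equilibrium (Theorem 4). For time-invariant linear-quadratic games on a polytope, it suffices that finitely many explicit determinants are nonzero. The Tikhonov regularization used in [5] achieves this for all but finitely many parameter values, even when the regularized game is far from monotone (Theorem 3).
- **It is false in general.** A two-player game with linear dynamics, controls in $[-1,1]^3$ and least squares costs has no equilibrium for any $T>0$ (Theorem 5).
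- **Existence is governed by the shape of the instantaneous solution sets.** It suffices that their connected components have convex images under the dynamics. More generally, it suffices that the images contain convex pieces which persist under perturbation (Theorem 2). For VIs that are uniquely solvable for a dense set of linear perturbations, such persistence is necessary and sufficient for solvability under all smooth state-dependent perturbations (Theorem 6).

To our knowledge, these results are new. Several ideas in the proofs are borrowed. The closest earlier work is that of Bielawski and Górniewicz [1]. They solved implicit differential equations by using the fixed point index to extract a lower semicontinuous map from zero-dimensional fixed point sets. Essential components go back to Kinoshita [11] and O'Neill [16], and selections on zero-dimensional spaces to Michael [14]. Bressan [2] introduced selections whose discontinuities are not seen by trajectories. Olech [15] and Fryszkowski and Górniewicz [8] treat maps that are, at each point, either convex-valued or lower semicontinuous. The maps arising here may have neither property at a given point. Nonexistence examples for a different solution concept, Markov equilibria of stochastic games, were given by Levy and McLennan [13]. They use irregular data, whereas the coefficients in Theorem 5 are constant.

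Section 2 formulates the game and its DVI. Section 3 proves the solvability theorem. Section 4 treats regularization and generic existence. Section 5 gives the counterexample and the converse result.

## 2 Problem formulation

There are $N$ players. Player $\nu$ has a state $y_\nu\in R^{n_\nu}$ and a control $u_\nu\in R^{m_\nu}$. We write $y=(y_\nu)_{\nu=1}^N\in R^n$ and $u=(u_\nu,u_{-\nu})\in R^m$. For fixed controls of the rivals, player $\nu$ solves

$$
\begin{aligned}
\min\ \ &\theta_\nu(u)=\psi_\nu(y(T))+\int_0^T\varphi_\nu(t,y(t),u(t))\,dt\\
\text{s.t.}\ \ &\dot y_\nu=A_\nu(t)y_\nu+B_\nu(t)u_\nu+b_\nu(t),\qquad y_\nu(0)=y_\nu^0,\\
&u(t)\in U\ \text{ for a.e. }t,\qquad c(t,y(t))\le 0\ \text{ for all }t\in[0,T].
\end{aligned}\tag{2}
$$

The data are defined for all $t\in R$, $y\in R^n$ and $u\in R^m$. The function $c$ has $\ell\ge0$ components, and $\ell=0$ means that there are no state constraints, as in [5].

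A measurable $u$ is *feasible* if it satisfies the last line of (2) together with the state it generates. A feasible $u$ is an (open-loop) *equilibrium* if $\theta_\nu(u)\le\theta_\nu(\tilde u_\nu,u_{-\nu})$ for every $\nu$ and every feasible $(\tilde u_\nu,u_{-\nu})$.

**Assumption 1**

- (A1) $U$ is nonempty, compact and convex, and $A_\nu,B_\nu,b_\nu$ are continuous.
- (A2) $\psi_\nu$ is convex and differentiable in $y_\nu$, and $\varphi_\nu$ is convex and differentiable in $(y_\nu,u_\nu)$. These functions and these gradients are jointly continuous in all variables.
- (A3) The components of $c$ are convex and differentiable in $y$, and $c$ and its Jacobian $\nabla_yc$ are continuous. Some measurable $\hat u:[0,T]\to U$ generates a state $\hat y$ with $c(t,\hat y(t))<0$ on $[0,T]$.

*Remark 1* Games with one common state, $\dot z=Az+\sum_\nu B_\nu u_\nu$, and costs convex in $(z,u_\nu)$ are included. One writes $z=\sum_\nu y_\nu$ with $\dot y_\nu=Ay_\nu+B_\nu u_\nu$.

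Let $A$ and $B$ be the block diagonal matrices formed by the $A_\nu$ and $B_\nu$. Put $b=(b_\nu)_\nu$, $x=(v,y)\in R^{2n}$, and

$$
\Lambda=(\nabla_{y_\nu}\varphi_\nu)_\nu,\qquad \Lambda_T=(\nabla_{y_\nu}\psi_\nu)_\nu,\qquad \Psi_0=(\nabla_{u_\nu}\varphi_\nu)_\nu,
$$

$$
\Psi(t,x,u)=\Psi_0(t,y,u)+B(t)^Tv,\qquad \mathcal S(t,x)=\mathrm{SOL}(U,\Psi(t,x,\cdot)).
$$

The DVI formulation of (2) is

$$
\begin{aligned}
\dot y&=Ay+Bu+b,\qquad y(0)=y^0,\\
v(t)&=\Lambda_T(y(T))+\int_t^T\big[A^Tv+\Lambda(s,y,u)\big]ds+\int_{(t,T]}\nabla_yc(s,y(s))^T\,d\eta(s),\\
u(t)&\in\mathcal S(t,x(t))\quad\text{for a.e. }t,
\end{aligned}\tag{3}
$$

where $\eta$ is a vector of $\ell$ finite nonnegative measures on $[0,T]$, together with

$$
c(t,y(t))\le0\ \text{ on }[0,T],\qquad \int_{[0,T]}c(t,y(t))^Td\eta(t)=0. \tag{4}
$$

In a *weak solution*, $u$ is measurable, $y$ is absolutely continuous and $v$ has bounded variation. For $\ell=0$ this is the system (1). All players have the same multiplier $\eta$, so (3)–(4) describes variational equilibria. The next statement is the verification argument of [5, Theorem 1], with state constraints added.

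**Theorem 1** *Suppose that Assumption 1 holds. If $(v,y,u,\eta)$ is a weak solution of (3)–(4), then $u$ is an equilibrium of (2).*

*Proof* Let $\tilde u:[0,T]\to U$ be measurable, with state $\tilde y$. Put $\delta u=\tilde u-u$, $\delta y=\tilde y-y$ and

$$
\Delta(u,\tilde u)=\Lambda_T(y(T))^T\delta y(T)+\int_0^T\big[\Lambda(t,y,u)^T\delta y+\Psi_0(t,y,u)^T\delta u\big]dt .
$$

Multiply the second line of (3) by $\delta\dot y=A\,\delta y+B\,\delta u$ and integrate. Fubini's theorem and $\delta y(0)=0$ give

$$
\Delta(u,\tilde u)+\int(\nabla_yc\,\delta y)^Td\eta=\int_0^T\Psi(t,x,u)^T\delta u\,dt\ge0 .
$$

Since $c$ is convex and $\eta\ge0$, it follows that

$$
\Delta(u,\tilde u)\ge\int\big[c(t,y(t))-c(t,\tilde y(t))\big]^Td\eta(t). \tag{5}
$$

So far (4) has not been used. If $\tilde u$ is feasible, then (4) and (5) give $\Delta(u,\tilde u)\ge0$. If in addition $\tilde u_{-\nu}=u_{-\nu}$, then $\tilde y_{-\nu}=y_{-\nu}$, and (A2) yields $\theta_\nu(\tilde u)-\theta_\nu(u)\ge\Delta(u,\tilde u)\ge0$. □

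## 3 Solvability of the DVI formulation

The control enters the first two lines of (3) through

$$
f(t,x,u)=\big(B(t)u,\ \Lambda(t,y,u)\big).
$$

Put $\mathcal F(t,x)=f(t,x,\mathcal S(t,x))$. The map $\mathcal S$ has a closed graph and nonempty values in the compact set $U$. Hence $\mathcal S$ and $\mathcal F$ are upper semicontinuous (u.s.c.) with nonempty compact values.

**Definition 1** Let $\mathcal F$ be a set-valued map from a metric space $X$ to $R^k$. A *persistent family* of $\mathcal F$ assigns to each $\xi\in X$ a nonempty collection $\mathcal C(\xi)$ of nonempty compact convex subsets of $\mathcal F(\xi)$, with the following property. If $C\in\mathcal C(\xi)$ and $O\supset C$ is open, then for every $\xi'$ sufficiently near $\xi$, some member of $\mathcal C(\xi')$ is contained in $O$.

**Assumption 2** There is a set $I\subset[0,T]$ of full measure such that the restriction of $\mathcal F$ to $I\times R^{2n}$ has a persistent family.

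*Remark 2* If $\mathcal F$ has convex values, one can take $\mathcal C(\xi)=\{\mathcal F(\xi)\}$. If $\mathcal S$ is lower semicontinuous, one can take all singletons in $\mathcal F(\xi)$. Thus each of the two alternative hypotheses of [5, Theorem 2], imposed globally, implies Assumption 2.

The next proposition gives conditions that involve only one static VI at a time. A set is *totally disconnected* if its connected components are points.

**Proposition 1** *Suppose that Assumption 1 holds. Suppose also that, for a.e. $t$ and every $x$, the set $f(t,x,C)$ is convex for every connected component $C$ of $\mathcal S(t,x)$. Then Assumption 2 holds. In particular, it holds if for a.e. $t$ and every $x$ one of the following is true:*

1. *$\mathcal S(t,x)$ is totally disconnected, for instance finite;*
2. *the components of $\mathcal S(t,x)$ are convex and $\Lambda(t,y,\cdot)$ is affine.*

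*Proof* Write $\xi=(t,x)$ and let $\Pi_U$ be the Euclidean projection onto $U$. Then $\mathcal S(\xi)$ is the zero set of

$$
H_\xi(u)=u-\Pi_U(u-\Psi(\xi,u)).
$$

Let $K$ be a relatively open and closed (clopen) subset of $\mathcal S(\xi)$. Define $\operatorname{ind}K=\deg(H_\xi,V,0)$, where $V$ is any bounded open set with $V\cap\mathcal S(\xi)=\overline V\cap\mathcal S(\xi)=K$. By excision and additivity of the Brouwer degree, this index is well defined and additive, and $\operatorname{ind}\emptyset=0$. Since $\Pi_U$ is bounded, $\operatorname{ind}\mathcal S(\xi)=1$.

Call a component $C$ of $\mathcal S(\xi)$ *essential* if every neighborhood of $C$ contains a clopen set $K\supset C$ of nonzero index.

We claim that every clopen set $K_0$ of nonzero index contains an essential component. A compact metric space has at most countably many clopen subsets, since each is a finite union of members of a countable base. List those of $\mathcal S(\xi)$ as $Q_1,Q_2,\dots$, with repetitions if necessary. By additivity we can choose $K_j$ to be one of $K_{j-1}\cap Q_j$ and $K_{j-1}\setminus Q_j$ with nonzero index. The set $C=\bigcap_jK_j$ is nonempty, is an intersection of clopen sets, and is split by no clopen set. It is therefore a quasi-component of the compact set $\mathcal S(\xi)$, and hence a component. Every neighborhood of $C$ contains some $K_j$, which proves the claim.

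For $t$ in the given set of full measure, let $\mathcal C(\xi)$ consist of the sets $f(\xi,C)$ with $C$ essential. By the claim and the hypothesis, this is a nonempty collection of compact convex sets.

Let $C$ be essential and let $O\supset f(\xi,C)$ be open. By continuity of $f$ and essentiality, there is a bounded open $V\supset C$ such that $H_\xi\ne0$ on $\partial V$, $\deg(H_\xi,V,0)\ne0$, and $f(\xi',V)\subset O$ for all $\xi'$ near $\xi$. For $\xi'$ near $\xi$, the map $H_{\xi'}$ has no zero on $\partial V$ and has the same degree on $V$. By the claim, $V$ contains an essential component $C'$ of $\mathcal S(\xi')$, and $f(\xi',C')\subset O$. □

Even when the solution sets are finite, they need not admit a continuous selection. We shall remove enough of the space to make a selection possible, but so little that trajectories do not notice the removal. The first lemma uses a function of the kind studied by Jarník [10], and we include a direct proof.

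**Lemma 1** *There is a set $X_0\subset[0,T]\times R^d$ with the following properties.*

1. *The topology of $X_0$ has a countable base of clopen sets.*
2. *Every $x:[0,T]\to R^d$ of bounded variation satisfies $(t,x(t))\in X_0$ for a.e. $t$.*

*Proof* For $j\ge1$, let $E_j$ be the set of $g\in C[0,T]$ that agree, on a set of measure at least $1/j$, with some function $\zeta$ satisfying $\sup|\zeta|\le j$ and $\operatorname{Var}\zeta\le j$.

The set $E_j$ is closed. Indeed, let $g_i\in E_j$ converge uniformly to $g$. By Helly's theorem we may assume that the corresponding $\zeta_i$ converge pointwise to some $\zeta$ with the same bounds. Then $g=\zeta$ on $\limsup_i\{g_i=\zeta_i\}$, which has measure at least $1/j$.

Now let $g$ be piecewise linear, with all slopes of modulus at least $2j^2$. On each linear piece $J$, the set $\{g=\zeta\}\cap J$ has diameter at most $\operatorname{Var}_J\zeta/(2j^2)$. So $\{g=\zeta\}$ has measure at most $1/(2j)$, and $g\notin E_j$. Such functions are dense in $C[0,T]$.

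By Baire's theorem there is a continuous $g$ outside all the $E_j$. It agrees with each function of bounded variation only on a null set. Put

$$
X_0=\{(t,x)\mid t,\ x_1-g(t),\ \dots,\ x_d-g(t)\ \text{are all irrational}\}.
$$

This set is homeomorphic to a subset of $(R\setminus\mathbb Q)^{d+1}$, which gives (1). If $x(\cdot)$ has bounded variation and $r$ is rational, then $\{t\mid x_i(t)-r=g(t)\}$ is null. This gives (2). □

**Lemma 2** *Let $X$ be a metric space with a countable base of clopen sets. Let $\mathcal F$ be a u.s.c. map from $X$ to $R^k$ with compact values and a persistent family. Then there is a u.s.c. map $G$ on $X$ with nonempty compact convex values such that $G(\xi)\subset\mathcal F(\xi)$ for all $\xi$.*

*Proof* We construct partitions $\mathcal P_0,\mathcal P_1,\dots$ of $X$ into clopen cells, each refining the previous one. To each cell $P$ we attach an open convex set $O_P$ such that

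$$
\text{for every }\xi\in P,\ \text{some member of }\mathcal C(\xi)\text{ lies in }O_P. \tag{6}
$$

Start with $\mathcal P_0=\{X\}$ and $O_X=R^k$. Let $\mathbb B$ denote the open unit ball of $R^k$.

Let $P\in\mathcal P_{j-1}$. For each $\xi\in P$, choose $C_\xi\in\mathcal C(\xi)$ inside $O_P$. Choose $0<\epsilon_\xi<1/j$ such that $O^\xi=C_\xi+\epsilon_\xi\mathbb B$ has its closure in $O_P$. By persistence, $\xi$ has a clopen neighborhood $V_\xi\subset P$ of diameter less than $1/j$ such that $O^\xi$ contains a member of $\mathcal C(\xi')$ for each $\xi'\in V_\xi$.

Countably many of these neighborhoods, $V_{\xi_1},V_{\xi_2},\dots$, cover $P$. The nonempty sets $V_{\xi_i}\setminus\bigcup_{l<i}V_{\xi_l}$ are the cells of $\mathcal P_j$ inside $P$, and the set attached to the $i$-th one is $O^{\xi_i}$. Property (6) is preserved.

Let $O_j(\xi)$ be the set attached to the cell of $\mathcal P_j$ containing $\xi$, and define

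$$
G(\xi)=\bigcap_{j\ge1}\overline{O_j(\xi)}.
$$

This is a decreasing intersection of nonempty compact convex sets. For each $j$ there is a point $\xi^j$ within $1/j$ of $\xi$ such that $G(\xi)\subset\mathcal F(\xi^j)+j^{-1}\mathbb B$. Since $\mathcal F$ is u.s.c. with closed values, $G(\xi)\subset\mathcal F(\xi)$.

Finally, let $O\supset G(\xi)$ be open. Then $\overline{O_j(\xi)}\subset O$ for some $j$. Hence $G(\xi')\subset O$ for all $\xi'$ in the open cell of $\mathcal P_j$ containing $\xi$, and $G$ is u.s.c. □

For a nonempty compact convex set $K\subset R^k$, let $W_K$ be the set of $K$-valued functions in $L^2(0,T;R^k)$, with the weak topology. It is convex, compact and metrizable.

**Lemma 3** *Let $\mathcal F$ be a u.s.c. map from $[0,T]\times R^d$ to $R^k$ with compact values. Suppose that it has a persistent family on $I\times R^d$, where $I$ has full measure. Let $\mathcal M$ be a nonempty compact convex metrizable subset of a locally convex Hausdorff space. Let $\mathcal B$ be a map from $W_K$ to $\mathcal M$ with closed graph and nonempty convex values. Suppose that each $(w,\eta)\in W_K\times\mathcal M$ determines a function $x[w,\eta]:[0,T]\to R^d$ of bounded variation such that*

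1. *$\mathcal F(t,x[w,\eta](t))\subset K$ for a.e. $t$;*
2. *$(w_j,\eta_j)\to(w,\eta)$ implies $x[w_j,\eta_j](t)\to x[w,\eta](t)$ for a.e. $t$.*

*Then there is a pair $(w,\eta)$ with $\eta\in\mathcal B(w)$ and $w(t)\in\mathcal F(t,x[w,\eta](t))$ for a.e. $t$.*

*Proof* Take $X_0$ from Lemma 1, and apply Lemma 2 on $X=X_0\cap(I\times R^d)$ to obtain $G$. For $x=x[w,\eta]$, the map $t\mapsto G(t,x(t))$ is defined almost everywhere, is measurable, and has values in $K$. Its measurable selections form a nonempty closed convex set $\Sigma(w,\eta)\subset W_K$.

We show that $\Sigma$ has a closed graph. Let $(w_j,\eta_j)\to(w,\eta)$, with corresponding functions $x_j$ and $x$. Let $w_j'\in\Sigma(w_j,\eta_j)$ converge weakly to $w'$. For a.e. $t$, all the points $(t,x_j(t))$ and their limit $(t,x(t))$ lie in $X$. Since $G$ is u.s.c. on $X$,

$$
\operatorname{dist}\big(w_j'(t),G(t,x(t))\big)\to0\quad\text{for a.e. }t .
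$$

By dominated convergence, the $L^2$ distance from $w'_j$ to $\Sigma(w,\eta)$ tends to zero. That set is weakly closed, so it contains $w'$.

The Kakutani–Fan–Glicksberg theorem [9] now gives a fixed point of $(w,\eta)\mapsto\Sigma(w,\eta)\times\mathcal B(w)$. Since $G\subset\mathcal F$, this is the required pair. □

**Theorem 2** *Let $T>0$ be arbitrary and suppose that Assumptions 1 and 2 hold. Then the DVI (3)–(4) has a weak solution, and the dynamic NEPSC (2) has an equilibrium.*

*Proof* Let $\rho_1$ bound $\|B(t)u\|$ on $[0,T]\times U$. The solutions of

$$
\dot y=Ay+w^1+b,\qquad y(0)=y^0, \tag{7}
$$

with $\|w^1(t)\|\le\rho_1$ stay in a fixed ball. Let $\rho_2$ bound $\|\Lambda(t,y,u)\|$ for $t\in[0,T]$, $y$ in that ball and $u\in U$. Let $K\subset R^n\times R^n$ be the product of the closed balls of radii $\rho_1$ and $\rho_2$ about the origin.

There is a constant $\rho_3$ with $|\Delta(u,\tilde u)|\le\rho_3$ for all measurable $U$-valued $u$ and $\tilde u$. By (A3), there is $\sigma>0$ such that every component of $c(t,\hat y(t))$ is at most $-\sigma$. Fix $\rho>\rho_3/\sigma$. Let $\mathcal M$ be the set of vectors $\eta$ of $\ell$ nonnegative measures on $[0,T]$ with total mass $|\eta|=\sum_i\eta_i([0,T])\le\rho$, with the weak* topology. If $\ell=0$, then $\mathcal M$ is a point.

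For $w=(w^1,w^2)\in W_K$ and $\eta\in\mathcal M$, define $x[w,\eta]=(v,y)$ by (7) and the Volterra equation

$$
v(t)=\zeta(t)+\int_t^TA^Tv\,ds,\qquad
\zeta(t)=\Lambda_T(y(T))+\int_t^Tw^2\,ds+\int_{(t,T]}\nabla_yc(s,y(s))^Td\eta(s).
$$

This function has bounded variation, and condition (1) of Lemma 3 holds by the choice of $K$.

Let $(w_j,\eta_j)\to(w,\eta)$. Then $y_j\to y$ uniformly. The functions $\zeta_j$ are uniformly bounded, and they converge to $\zeta$ at every $t$ that is not an atom of $\eta$. Gronwall's inequality gives

$$
\|v_j(t)-v(t)\|\le\|\zeta_j(t)-\zeta(t)\|+\text{const}\cdot\|\zeta_j-\zeta\|_{L^1},
$$

so condition (2) holds as well.

Let $\mathcal B(w)$ be the set of maximizers of $\int c(t,y(t))^Td\eta$ over $\mathcal M$. The objective is jointly continuous in $(w,\eta)$ and linear in $\eta$. Hence $\mathcal B$ has a closed graph and nonempty convex values.

Lemma 3 gives a pair $(w,\eta)$ with $\eta\in\mathcal B(w)$ and $w(t)\in\mathcal F(t,x(t))$ almost everywhere. By the implicit measurable function theorem [18, Theorem 14.16], there is a measurable $u$ with $u(t)\in\mathcal S(t,x(t))$ and $w(t)=f(t,x(t),u(t))$ almost everywhere. Thus (3) holds.

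It remains to prove (4) when $\ell\ge1$. Since $0\in\mathcal M$, we have $\int c(t,y)^Td\eta\ge0$. Inequality (5) with $\tilde u=\hat u$ then gives $\rho_3\ge\sigma|\eta|$, so $|\eta|<\rho$. If some component of $c(t,y(t))$ were positive somewhere, the maximum over $\mathcal M$ would be positive, and every maximizer would have mass $\rho$. Therefore $c(t,y(t))\le0$ on $[0,T]$ and the integral vanishes. Theorem 1 completes the proof. □

*Remark 3* When $\mathcal F$ has convex values, as for monotone linear-quadratic games, Lemmas 1 and 2 are not needed and the argument is standard. In case (1) of Proposition 1, they could be replaced by the idea of [1] combined with the selection theorems of [4, 7]. Persistent families cover both cases and their mixtures. Compared with [5, Theorem 2], we need neither monotonicity nor a short horizon. On the other hand, we assume affine dynamics and a compact $U$, and we obtain only a measurable control.

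## 4 Regularization and generic solvability

For a monotone VI, regularization makes the solution unique. A small regularization cannot do this for a general nonmonotone VI. We show that it can still break up every continuum of solutions, simultaneously for all values of $(t,x)$. By Theorem 2, this is enough for existence.

### 4.1 Linear-quadratic games

Let $U$ be a polytope. For each face $P$ of positive dimension, including $U$ itself, let the columns of $E_P$ be an orthonormal basis of the subspace parallel to $P$. We call $M\in R^{m\times m}$ *nondegenerate on $U$* if

$$
\det(E_P^TME_P)\ne0\quad\text{for every such face }P. \tag{8}
$$

The signs of these determinants are unrestricted. For a box, (8) says that the principal minors of $M$ are nonzero. The identity matrix satisfies (8), so the degenerate matrices are the zeros of a nonzero polynomial. This remains true within the space of matrices with symmetric diagonal blocks, which contains the matrices that arise from games.

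**Theorem 3** *Suppose that Assumption 1 holds, $U$ is a polytope, and $\Psi_0(t,y,u)=M(t)u+q(t,y)$.*

1. *If $M(t)$ is nondegenerate on $U$ for a.e. $t\in[0,T]$, then (2) has an equilibrium.*
2. *For arbitrary $M(\cdot)$, the game with running costs $\varphi_\nu+\frac\lambda2\|u_\nu\|^2$ has an equilibrium for every $\lambda>0$ outside an at most countable set $Z$. This set depends only on $M(\cdot)$ and $U$. If $M$ is constant, then $Z$ is finite, so an equilibrium exists for all sufficiently small $\lambda>0$.*

*Proof* (1) Let $u,u'\in\mathcal S(t,x)$ lie in the relative interior of the same face $P$ of positive dimension. Then $E_P^T\Psi(t,x,u)=E_P^T\Psi(t,x,u')=0$. Writing $u-u'=E_Pa$, we get $E_P^TM(t)E_Pa=0$, so $u=u'$ by (8). Hence $\mathcal S(t,x)$ is finite for a.e. $t$ and all $x$. Proposition 1 and Theorem 2 apply.

(2) The regularized game satisfies Assumption 1, and its matrix is $M(t)+\lambda I$. This matrix is degenerate only if $-\lambda$ is an eigenvalue of some $E_P^TM(t)E_P$. For each $t$, this excludes at most $n_U=\sum_P\dim P$ values of $\lambda$, which settles the constant case.

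In general, let $Z$ be the set of $\lambda$ for which the closed set $\{t\in R\mid M(t)+\lambda I\text{ is degenerate}\}$ has positive measure. Each $t$ lies in at most $n_U$ of these sets. Their measures within any bounded interval therefore have a finite sum, and $Z$ is at most countable. □

*Example 1* Let two players share a capacity, so that $U=\{u\in R^2_+\mid u_1+u_2\le1\}$, and let

$$
M=\begin{pmatrix}1&a\\ a'&1\end{pmatrix}.
$$

The VI is monotone only when $|a+a'|\le2$. Theorem 3 gives an equilibrium whenever $aa'\ne1$ and $a+a'\ne2$. For $a=a'=2$ and $\Psi=Mu-(\frac12,\frac12)^T$, the instantaneous game has the three isolated solutions $(\frac12,0)$, $(0,\frac12)$ and $(\frac16,\frac16)$.

### 4.2 General convex games

Now let $U$ be any nonempty compact convex set. Write $\xi=(t,y,q)\in R^d$, where $d=1+n+m$, and put

$$
S_\varphi(\xi)=\mathrm{SOL}(U,\Psi_0(t,y,\cdot)+q).
$$

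Then $\mathcal S(t,x)=S_\varphi(t,y,B(t)^Tv)$. Adding a common term $h(u)$ to all the running costs replaces $\Psi_0$ by $\Psi_0+\nabla h$. We denote the new costs by $\varphi+h$.

Let $k=d+1$, and let $\mathcal H$ be the space of polynomials on $R^m$ of degree at most $2k$. The convex polynomials form a cone with nonempty interior in $\mathcal H$. Indeed, the Hessian of $(1+\|u\|^2)^k$ is at least $2k(1+\|u\|^2)^{k-1}I$, and this dominates the Hessian of every sufficiently small element of $\mathcal H$.

**Lemma 4** *Suppose that $\Psi_0$ is locally Lipschitz in $(t,y,u)$. Then for Lebesgue almost every $h\in\mathcal H$, the sets $S_{\varphi+h}(\xi)$ are totally disconnected for all $\xi\in R^d$.*

*Proof* We use a multipoint dimension count. A point $u$ belongs to $S_{\varphi+h}(\xi)$ if and only if $u=\Pi_U(z)$ for some $z$ satisfying the normal map equation

$$
\Psi_0(t,y,\Pi_Uz)+q+\nabla h(\Pi_Uz)+z-\Pi_Uz=0. \tag{9}
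$$

Let $\Omega\subset R^{d+km}$ be the open set of $(\xi,z^1,\dots,z^k)$ for which the points $u^j=\Pi_Uz^j$ are distinct. Let $Y\subset\Omega\times\mathcal H$ be the set on which (9) holds for each of $z^1,\dots,z^k$. Put $L=\dim\mathcal H$.

For distinct $u^1,\dots,u^k$, the linear map $h\mapsto(\nabla h(u^j))_{j=1}^k$ is onto $R^{km}$. Indeed, the polynomial

$$
\sum_{j=1}^k(a^j)^T(u-u^j)\prod_{l\ne j}\frac{\|u-u^l\|^2}{\|u^j-u^l\|^2}
$$

has gradient $a^j$ at $u^j$.

The equations defining $Y$ are thus a linear system of full row rank in the coefficients of $h$, with locally Lipschitz data. Near each point of $\Omega$, they express $km$ of the coefficients as locally Lipschitz functions of $(\xi,z^1,\dots,z^k)$ and the other $L-km$ coefficients. Hence $Y$ is covered by countably many Lipschitz images of subsets of $R^{d+L}$.

For a coordinate vector $e_i$ of $R^m$, let $Y_i\subset R^k\times\mathcal H$ be the image of $Y$ under the Lipschitz map

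$$
(\xi,z^1,\dots,z^k,h)\mapsto\big(e_i^T\Pi_Uz^1,\dots,e_i^T\Pi_Uz^k,\ h\big).
$$

Since $d+L<k+L$, the set $Y_i$ is null. By Fubini's theorem, for almost every $h$ the sections of $Y_1,\dots,Y_m$ at $h$ are null in $R^k$.

Fix such an $h$, and suppose that some $S_{\varphi+h}(\xi)$ contains a connected set with more than one point. On this set, some coordinate $e_i^Tu$ takes every value in a nondegenerate interval $J$. Every point of $J^k$ with distinct entries then belongs to the section of $Y_i$ at $h$. These points form a set of positive measure, a contradiction. □

For $r\in\{1,2,\dots,\infty\}$, let $\mathcal G^r$ be the set of $\varphi=(\varphi_\nu)_\nu\in C^r(R^{1+n+m};R^N)$ such that each $\varphi_\nu$ is convex in $(y_\nu,u_\nu)$. We give it the topology of uniform convergence on compact sets of the derivatives up to order $r$. It is a closed subset of a Fréchet space, and hence a Baire space.

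**Theorem 4** *Let $U$ be nonempty, compact and convex.*

1. *Suppose that Assumption 1 holds and $\Psi_0$ is locally Lipschitz. Then for almost every convex $h\in\mathcal H$, the game with running costs $\varphi+h$ has an equilibrium. The exceptional null set depends only on $\varphi$ and $U$.*
2. *There is a dense $G_\delta$ set $\mathcal R\subset\mathcal G^r$ with the following property. For every $\varphi\in\mathcal R$, the game (2) has an equilibrium for all horizons, dynamics, initial states, terminal costs and state constraints that satisfy Assumption 1.*

*Proof* Part (1) follows from Lemma 4, Proposition 1 and Theorem 2.

For (2), let $\mathcal O_j$ be the set of $\varphi\in\mathcal G^r$ such that no $S_\varphi(\xi)$ with $\|\xi\|\le j$ contains a compact connected set of diameter at least $1/j$.

The set $\mathcal O_j$ is open. Let $\varphi^i\notin\mathcal O_j$ converge to $\varphi$, and take corresponding points $\xi_i$ and compact connected sets $K_i\subset S_{\varphi^i}(\xi_i)$. Along a subsequence, $\xi_i\to\xi$ and $K_i\to K$ in the Hausdorff metric. The set $K$ is compact and connected, with diameter at least $1/j$. Since the gradients converge uniformly on compact sets, $K\subset S_\varphi(\xi)$. Thus $\varphi\notin\mathcal O_j$.

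The set $\mathcal R=\bigcap_j\mathcal O_j$ is dense. Mollification preserves the convexity conditions, so smooth tuples $\varphi$ are dense in $\mathcal G^r$. For a smooth $\varphi$, Lemma 4 gives arbitrarily small convex $h\in\mathcal H$ with $\varphi+h\in\mathcal R$.

For $\varphi\in\mathcal R$, every set $S_\varphi(\xi)$ is totally disconnected. Proposition 1 and Theorem 2 then apply, whatever the remaining data are. □

## 5 Games without an equilibrium

### 5.1 A linear-quadratic example

We show that the exceptional sets in Theorems 3 and 4 cannot be removed. Player 1 has the control $\alpha\in[-1,1]$ and the state $y_1$. Player 2 has the controls $(\beta,\gamma)\in[-1,1]^2$ and the state $y_2=(z,\dot z)$. There are no other constraints. The dynamics and costs are

$$
\begin{aligned}
&\dot y_1=\alpha,\qquad \ddot z=\beta,\qquad y_1(0)=z(0)=\dot z(0)=0,\\
&\theta_1=\tfrac12\big(y_1(T)-\dot z(T)\big)^2+\tfrac12\int_0^T(\alpha-\gamma+z)^2\,dt,\\
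&\theta_2=\tfrac12\int_0^T\big[(\beta-2\alpha+1)^2+(\gamma-\alpha)^2\big]dt .
\end{aligned}\tag{10}
$$

Assumption 1 holds. Both costs are jointly convex in all the variables. Each is strongly convex in the player's own control, so best responses exist and are unique.

**Theorem 5** *For every $T>0$, the game (10) has no equilibrium.*

*Proof* Suppose that $(\alpha,\beta,\gamma)$ is an equilibrium. Player 2 minimizes pointwise, so

$$
\gamma=\alpha,\qquad\beta=\max\{2\alpha-1,-1\}\quad\text{a.e.}
$$

In particular $\alpha-\beta=1-|\alpha|$, and

$$
a:=y_1(T)-\dot z(T)=\int_0^T(1-|\alpha(t)|)\,dt. \tag{11}
$$

Since $\gamma=\alpha$, the $L^2$ gradient of $\theta_1$ with respect to $\alpha$ at the equilibrium is $p(t)=a+z(t)$. Optimality for player 1 gives $\alpha=-\operatorname{sign}p$ almost everywhere on $\{p\ne0\}$. Hence

$$
\ddot p=\beta=-\operatorname{sign}p\quad\text{a.e. on }\{p\ne0\},\qquad p(0)=a,\qquad\dot p(0)=0 .
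$$

The function $\frac12\dot p^2+|p|$ is Lipschitz. Its derivative vanishes almost everywhere on $\{p\neq0\}$ by the last equation. It also vanishes almost everywhere on $\{p=0\}$, because $\dot p=0$ almost everywhere on that set. Therefore

$$
\tfrac12\dot p(t)^2+|p(t)|=|a|\quad\text{for all }t\in[0,T].
$$

If $a\ne0$, every zero of $p$ is simple, so $p$ has finitely many zeros. Then $|\alpha|=1$ almost everywhere, and (11) gives $a=0$.

If $a=0$, then $p\equiv0$. Hence $\beta=0$ and $\alpha=\frac12$ almost everywhere, and (11) gives $a=T/2$.

Both cases are contradictory. □

*Remark 4* Randomization does not help. Against any probability distribution over the rival's control functions, a player's expected cost is strictly convex in his own control. A mixed equilibrium of (10) would therefore be pure.

*Remark 5* When $z+v_1=0$ and $v_2=0$, the instantaneous solution set of (10) is the broken line

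$$
\{(\alpha,\max\{2\alpha-1,-1\},\alpha)\mid -1\le\alpha\le1\}.
$$

It is connected but not convex, so Proposition 1 does not apply. The coupling matrix is

$$
M=\begin{pmatrix}1&0&-1\\-2&1&0\\-1&0&1\end{pmatrix},
$$

and all principal minors of $M+\lambda I$ are positive for $\lambda>0$. By Theorem 3, every Tikhonov regularization of (10) has an equilibrium. No sequence of these equilibria with $\lambda\downarrow0$ converges in $L^2$, since its limit would be an equilibrium of (10).

*Remark 6* Three control components are the minimum for a time-invariant linear-quadratic example with box constraints and positive definite own control weights. A single player's problem always has a solution. With two scalar controls, $M$ has a positive diagonal, so Theorem 3 applies if $\det M\ne0$. If $\det M=0$, a positive scaling of the two components of $\Psi$ makes $M$ symmetric and positive semidefinite. This scaling does not change the solution sets on a box. They are therefore convex, and Proposition 1(2) applies.

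### 5.2 Necessity of the persistence condition

Let $U$ be nonempty, compact and convex. Let $\phi_\nu(u)$ be continuously differentiable static costs, each convex in $u_\nu$, and put

$$
S(q)=\mathrm{SOL}\big(U,(\nabla_{u_\nu}\phi_\nu)_\nu+q\big),\qquad D=\{q\in R^m\mid S(q)\text{ is a singleton}\}.
$$

We suppose that $D$ is dense. This holds for monotone games. It also holds for affine VIs on a box with a $P_0$ matrix, such as the matrix in Remark 5, because their solution sets are connected [6, Sect. 3.6] and are finite for almost every $q$.

Let $S_0$ be the map whose graph is the closure of the graph of $S$ over $D$. It is u.s.c., with nonempty compact values $S_0(q)\subset S(q)$. For $\bar u\in R^m$ and $\kappa:R\times R^m\to R^m$, consider the DVI

$$
\dot z=u-\bar u,\qquad z(0)=0,\qquad u(t)\in S(\kappa(t,z(t))). \tag{12}
$$

This is the DVI of a game satisfying Assumption 1. Player $\nu$ has the running cost $\phi_\nu(u)+\kappa_\nu(t,z)^Tu_\nu$. An additional player chooses $u_0\in U$, has the state equation $\dot z=u_0-\bar u$, and has the running cost $\|u_0-u\|^2$, so his best response is $u_0=u$. If $U$ is a product of individual control sets, the equilibria of this game are exactly the weak solutions of (12).

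**Theorem 6** *Suppose that $D$ is dense in $R^m$. The following statements are equivalent.*

1. *$\operatorname{conv}S_0(q)\subset S(q)$ for every $q$.*
2. *$S$ has a persistent family.*
3. *For every $T>0$, every $\bar u$ and every $C^\infty$ map $\kappa$, the DVI (12) has a weak solution on $[0,T]$.*

*If they fail, there are $\bar u$ and a $C^\infty$ map $\kappa$ for which (12) has no weak solution on any interval $[0,T]$ with $T>0$.*

*Proof* If (1) holds, then $\mathcal C(q)=\{\operatorname{conv}S_0(q)\}$ is a persistent family, which gives (2).

If (2) holds, the map $(t,z)\mapsto S(\kappa(t,z))$ also has a persistent family. Apply Lemma 3 with $K=U$, with $\mathcal M$ a point, and with $x[w](t)=\int_0^t(w-\bar u)\,ds$. This gives (3).

Suppose that (1) fails. Then there are $q^0$, points $a_1,\dots,a_J\in S_0(q^0)$ and a convex combination

$$
\bar u=\sum_{i=1}^J\omega_ia_i\notin S(q^0),\qquad\omega_i>0 .
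$$

We surround $z=0$ by a sequence of shells that no solution can cross. Put $r_j=4^{-j}$. Choose smooth functions $\chi_j$ on $R^m$ that equal $1$ on $\{r_j\le\|z\|\le2r_j\}$ and are supported in $\{\frac34r_j<\|z\|<\frac52r_j\}$. These supports are disjoint. For each $j$ we make three choices, in the following order.

First, divide $[0,1]$ into short equal intervals, and split each of them in the proportions $\omega_1,\dots,\omega_J$. Let $E_{ij}$ be the union of the $i$-th parts. If the intervals are short enough, then

$$
\Big\|\int_s^t\Big(\sum_i\mathbf 1_{E_{ij}}(\tau)\,a_i-\bar u\Big)d\tau\Big\|<\frac{r_j}3\qquad\text{for all }0\le s\le t\le1. \tag{13}
$$

Second, choose smooth functions $e_{ij}:R\to[0,1]$ with compact support in the interior of $E_{ij}$. We require that the set of $\tau\in[0,1]$ at which none of $e_{1j},\dots,e_{Jj}$ equals $1$ has measure less than $r_j/(3\operatorname{diam}U)$.

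Third, choose $q_{ij}\in D$ with $S(q_{ij})=\{a_{ij}\}$ and $\|a_{ij}-a_i\|<r_j/3$. By the definition of $S_0$, these points can be taken so close to $q^0$ that

$$
\kappa^j(t,z)=\chi_j(z)\sum_ie_{ij}(t)(q_{ij}-q^0)
$$

has $C^j$ norm at most $2^{-j}$.

The map $\kappa=q^0+\sum_j\kappa^j$ is $C^\infty$, and $\kappa(t,0)=q^0$. Let $(z,u)$ solve (12) on $[0,T]$. By restriction we may assume that $T\le1$.

Suppose that $r_j\le\|z\|\le2r_j$ on an interval $[s,t]$. For almost every $\tau\in[s,t]$ with $e_{ij}(\tau)=1$, we have $\kappa(\tau,z(\tau))=q_{ij}$, and so $u(\tau)=a_{ij}$. Together with (13) and the other two choices, this gives

$$
\|z(t)-z(s)\|<\frac{r_j}3+\frac{r_j}3+\frac{r_j}3=r_j .
$$

Thus $z$ cannot pass from the sphere of radius $r_j$ to the sphere of radius $2r_j$. This holds for every $j$, and $z(0)=0$, so $z\equiv0$. Then $u(t)=\bar u$ and $u(t)\in S(q^0)$ almost everywhere, a contradiction. Hence (3) fails, and the last assertion follows. □

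When $D$ is not dense, persistence is still sufficient, but we do not claim that it is necessary. An exact criterion in that case remains open, as does a numerical method that converges to the equilibria of Theorem 2.
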